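# A short primal convergence proof for the trust-region LP-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Becher, Fernández and Ramos proved that their trust-region LP-Newton method for constrained piecewise smooth equations has only Clarke stationary limit points, provided that on the feasible set no selection mapping has a smaller residual than the mapping itself. We give a short proof based on one convexity inequality, without Lagrange multipliers for the subproblems and without extracting subsequences. Under their additional local assumptions (a Hölder error bound, Hölder smoothness, and constant active sets at nearby solutions), we recover both of their local theorems from a single estimate on a parameter strip containing their two regions. Under the same assumptions and on the same strip, we also prove Q-superlinear convergence of the iterates.

**Keywords:** Piecewise smooth equations, LP-Newton method, trust region, global convergence, Hölder error bound

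## 1 Introduction

Complementarity problems and Karush-Kuhn-Tucker systems can be written as

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

with $\Omega\subseteq\mathbb R^n$ polyhedral and $F:\mathbb R^n\to\mathbb R^m$ piecewise smooth. Their solutions are often nonisolated. The LP-Newton method of Facchinei, Fischer and Herrich [4] was designed for this situation. Fischer, Herrich, Izmailov and Solodov [6] globalized it by a line search, measuring stationarity through the optimal value of the subproblem; see also [5].

Becher, Fernández and Ramos [3] replaced the line search by a trust-region mechanism. They also introduced two exponents $(\eta,\theta)$ to handle Hölder error bounds, which had been studied for the Levenberg-Marquardt method in [1]. Their main global result [3, Theorem 3.5] states that, under Assumption 1 below, terminal points and limit points are Clarke stationary. Their proof, the only one we know, derives a primal-dual optimality system for the subproblem and several multiplier identities. It then passes to the limit in the multipliers three times: once for the inner loop and twice for the outer sequence.

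In this note we evaluate the subproblem at one explicit point instead. Its constraints define a radius $r$. Shrinking any feasible displacement $u$ by the factor $r/(r+\|u\|)$ shows that, near a nonstationary point, the predicted reduction is at least a constant times $\min\{r,1\}$. The linearization error is $o(r)$. These two facts give both finiteness of the inner loop and global convergence. Bounding a predicted reduction by convexity is classical for composite trust-region methods [12], and so is the argument for radii that restart above a fixed threshold [7]. Our contribution is the reduction of the LP-Newton subproblem to this pattern.

We also prove the local results [3, Theorems 4.4 and 4.6] under their original assumptions, with one argument in place of two. As in [11, 4, 3], we test the subproblem at a nearest solution. The strip of parameters and the residual and distance orders that we obtain agree with those of Lee and Wright [10, Theorems 2.3–2.5] for a proximal Newton method. Their analysis also rests on a residual recursion and a geometric series, and we claim no novelty for that scheme. To confine the iterates we use a potential of the kind familiar from [2].

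Section 2 describes the method. Section 3 proves the global theorem, Section 4 proves the local ones, and Section 5 contains closing remarks.

## 2 Basic definitions and preliminary considerations

The norms on $\mathbb R^n$ and $\mathbb R^m$ are arbitrary. We write $\|\cdot\|_*$ for the dual norm, $\mathbb B(x,\varepsilon)$ for a closed ball and $N_\Omega$ for the normal cone. A nonnegative sequence $t_k\to0$ has *Q-order* $\mu>1$ if $t_{k+1}=O(t_k^\mu)$. It has *R-order* $\mu$ if it is dominated by such a sequence.

Throughout, $F$ is continuous and $F(x)\in\{F^1(x),\dots,F^p(x)\}$, where each selection $F^j$ is continuously differentiable with Jacobian $G_j$. Let $Z$ be the solution set of (1), and put

$$f(x)=\|F(x)\|,\qquad \mathcal A(x)=\{j\mid F^j(x)=F(x)\},\qquad \varphi_J(x,u)=\max_{j\in J}\|F(x)+G_j(x)u\|$$

for nonempty index sets $J$. The model $\varphi_J$ is continuous, it is convex in $u$, and $\varphi_J(x,0)=f(x)$. By continuity, $\mathcal A(x)\subseteq\mathcal A(\bar x)$ for all $x$ near any given $\bar x$.

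Given $\eta,\theta,\varrho>0$, $x\in\Omega\setminus Z$ and $\emptyset\ne J\subseteq\mathcal A(x)$, the subproblem is

$$\min_{d,\gamma}\ \gamma\quad\text{subject to}\quad \varphi_J(x,d)\le\gamma f(x)^\eta,\quad \|d\|\le\gamma\varrho f(x)^\theta,\quad x+d\in\Omega. \tag{2}$$

An instance of (2), together with any of its solutions $(d,\gamma)$, will be called a *trial* at $x$.

**Algorithm** ([3, Algorithm 2]). Fix $\sigma,\beta\in(0,1)$, $\eta,\theta,\varrho_0>0$ and $x^0\in\Omega$. Iteration $k$ is as follows.

1. Stop if $x^k\in Z$. Otherwise put $\varrho=\varrho_0$ and pick a nonempty $J\subseteq\mathcal A(x^k)$.
2. Solve (2) at $x^k$ and put $\Delta=f(x^k)-\gamma f(x^k)^\eta$. Stop if $\Delta=0$.
3. Accept $x^{k+1}=x^k+d$ if
$$f(x^k+d)\le f(x^k)-\sigma\Delta. \tag{3}$$
Otherwise replace $\varrho$ by $\beta\varrho$, add to $J$ an index from $\mathcal A(x^k+d)\cap\mathcal A(x^k)$ if there is one, and return to Step 2.

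The *pure method* [3, Algorithm 1] always takes the first trial step. In Section 3 the exponents may change between iterations, as long as $\eta-\theta$ stays bounded. In Section 4 they are fixed.

**Definition 2.1** ([3, Definition 2.1]). A point $x\in\Omega$, or the pair $(x,f(x))$, is *Clarke stationary* if

$$0\in\operatorname{conv}\{G_j(x)^T\nu\mid j\in\mathcal A(x),\ \|\nu\|_*\le1,\ \langle\nu,F(x)\rangle=f(x)\}+N_\Omega(x).$$

**Lemma 2.1.** *If $x\in\Omega$ is not Clarke stationary, then $\varphi_{\mathcal A(x)}(x,y-x)<f(x)$ for some $y\in\Omega$.*

*Proof.* We use textbook rules for finite convex functions [8, Chapters VI and VII]. The vectors $\nu$ in the definition form the subdifferential of the norm at $F(x)$. Their images under $G_j(x)^T$ form the subdifferential of $u\mapsto\|F(x)+G_j(x)u\|$ at $0$. These functions agree at $0$, so the displayed convex hull is the subdifferential at $0$ of their maximum $\varphi_{\mathcal A(x)}(x,\cdot)$. The inclusion therefore holds exactly when $0$ minimizes this maximum over $\Omega-x$. □

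## 3 Global convergence

We work under the hypothesis of [3], which comes from [6].

**Assumption 1.** $f(x)\le\|F^j(x)\|$ for every $x\in\Omega$ and every $j$.

For a trial at $x$, define

$$\tau=\eta-\theta,\qquad r=\varrho f(x)^{1-\tau},\qquad v=\gamma f(x)^\eta .$$

We call $r$ the *radius*. Each rejection multiplies it by $\beta$. Eliminating $\gamma$ from (2) gives

$$v=\min_{u\in\Omega-x}\ \max\Big\{\varphi_J(x,u),\ \frac{f(x)\|u\|}{r}\Big\},\qquad \Delta=f(x)-v. \tag{4}$$

The minimum exists by coercivity, and $d$ attains it. We denote the linearization error by

$$R(x,u)=\max_{1\le j\le p}\|F^j(x+u)-F^j(x)-G_j(x)u\|.$$

**Lemma 3.1.** *Under Assumption 1, every trial satisfies $\Delta\ge0$ and*

$$\|d\|\le rv/f(x)\le r, \tag{5}$$

$$f(x+d)\le v+R(x,d), \tag{6}$$

$$\Delta\ge\frac{r}{r+\|u\|}\big(f(x)-\varphi_J(x,u)\big)\qquad\text{for all }u\in\Omega-x. \tag{7}$$

*Proof.* Taking $u=0$ in (4) gives $v\le f(x)$, hence $\Delta\ge0$ and (5). For $j\in J$ we have $F^j(x)=F(x)$, so $f(x+d)\le\|F^j(x+d)\|\le v+R(x,d)$.

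For (7), let $t=r/(r+\|u\|)$. Then $tu\in\Omega-x$, and

$$\varphi_J(x,tu)\le(1-t)f(x)+t\varphi_J(x,u),\qquad \frac{f(x)\|tu\|}{r}=(1-t)f(x).$$

Since $\varphi_J\ge0$, (4) gives $v\le(1-t)f(x)+t\varphi_J(x,u)$, which is (7). □

**Proposition 3.2.** *Let Assumption 1 hold, and suppose $\varphi_I(\bar x,y-\bar x)<f(\bar x)$ for some $\bar x,y\in\Omega$ and some nonempty index set $I$. Then there are a ball $U$ about $\bar x$ and constants $c>0$, $\bar r\in(0,1]$ such that every trial at a point of $U$ with $J\subseteq I$ satisfies $\Delta\ge c\min\{r,1\}$, and passes the test (3) if $r\le\bar r$.*

*Proof.* By continuity, choose $U$ and $c>0$ with

$$f(x)-\varphi_I(x,y-x)\ge c\,(1+\|y-x\|)\qquad\text{for }x\in U.$$

As $\varphi_J\le\varphi_I$, inequality (7) with $u=y-x$ gives

$$\Delta\ge c\,\frac{r(1+\|u\|)}{r+\|u\|}\ge c\min\{r,1\}.$$

The Jacobians are uniformly continuous on compact sets. Hence there is $\bar r\in(0,1]$ such that $R(x,d)\le(1-\sigma)c\|d\|$ whenever $x\in U$ and $\|d\|\le\bar r$. If $r\le\bar r$, then (5) and (6) yield

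$$f(x+d)\le f(x)-\Delta+(1-\sigma)cr\le f(x)-\sigma\Delta. \qquad\square$$

The main theorem follows by applying this proposition twice.

**Theorem 3.3** ([3, Theorem 3.5]). *Let Assumption 1 hold, and let $\eta,\theta$ be fixed or, more generally, let $\eta-\theta$ stay bounded. For any $x^0\in\Omega$, each iteration of the algorithm makes finitely many trials. Either the algorithm stops at a Clarke stationary point, or it produces an infinite sequence whose limit points are all Clarke stationary.*

*Proof.* Suppose that infinitely many trials are rejected at some iterate $x$. The sets $J$ increase, so they eventually equal a fixed set $I$. A rejected trial with this set has $\Delta>0$, so $\varphi_I(x,d)\le v<f(x)$. By Proposition 3.2 with $\bar x=x$ and $y=x+d$, every trial of sufficiently small radius in this iteration is accepted. This is a contradiction, since the radii tend to zero.

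Now let $\bar x\in\Omega$ be nonstationary. By Lemma 2.1, $f(\bar x)>0$ and Proposition 3.2 applies with $I=\mathcal A(\bar x)$. Shrink $U$ so that, on $U$, we have $\mathcal A(x)\subseteq I$ and $f$ lies between two positive constants. Then decrease $\bar r$ so that the first radius $\varrho_0f(x^k)^{1-\tau}$ is at least $\bar r$ whenever $x^k\in U$.

If $x^k\in U$, then $f(x^k)>0$ and every trial has $\Delta>0$, so the algorithm does not stop at $x^k$. The accepted radius is either the first one or $\beta$ times a rejected one, so it is at least $\beta\bar r$. Therefore

$$f(x^{k+1})\le f(x^k)-\sigma c\beta\bar r .$$

Since $f(x^k)$ is nonnegative and nonincreasing, only finitely many iterates lie in $U$. Thus $\bar x$ is neither a terminal point nor a limit point. □

**Remark 1.** The algorithm in [3] allows unspecified updates of $\eta$ and $\theta$, while the proof there treats them as fixed. Some restriction on the updates is necessary. Take $F(x)=x$, $\Omega=\mathbb R$ and $x^0=1/2$, and at iteration $k$ choose $\theta$ so large that $r\le2^{-k-3}$. By (5) the iterates stay in $[1/4,3/4]$, which contains no stationary point.

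## 4 From global to local convergence

Fix $\bar x\in Z$ and write $D(x)=\operatorname{dist}(x,Z)$. The local hypotheses of [3] are the following, on some ball $B=\mathbb B(\bar x,\varepsilon_0)$.

**Assumption 2.** For some $\omega>0$ and $q\in(0,1]$, we have $D(x)\le\omega f(x)^q$ on $B\cap\Omega$.

**Assumption 3.** For some $K,\alpha>0$, we have $R(x,y-x)\le K\|y-x\|^{1+\alpha}$ whenever $x,y\in B\cap\Omega$ and $x\notin Z$.

**Assumption 4.** $\mathcal A(z)=\mathcal A(\bar x)$ for all $z\in B\cap Z$.

Put $a=1+\alpha$. By (4), the steps depend on $(\eta,\theta)$ only through $\tau$. We therefore work on the strip

$$1-q<\tau<qa-1/a, \tag{8}$$

with the exponents

$$q_2=\min\{1,\,a-\tau/q\},\qquad q_3=\min\{q(1+\tau),\,aqq_2\},\qquad \mu=\min\{q+\tau,\,aqq_2\}.$$

Here $q_2$ and $q_3$ are the same numbers as in [3]. Comparing the two ends of (8) gives $qa>1$. Hence (8) implies $\tau>0$, $aqq_2>1$ and $\mu>1$.

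We write $\lesssim$ for an inequality up to a constant factor independent of the trial or iteration under consideration.

### 4.1 One estimate for both parameter regions

**Proposition 4.1.** *Let Assumptions 1–4 and (8) hold. There is $\varepsilon\in(0,\varepsilon_0/2]$ such that every trial at $x\in\mathbb B(\bar x,\varepsilon)$ with $\varrho=\varrho_0$ satisfies, with $f=f(x)$ and $D=D(x)$,*

$$f\lesssim D,\qquad v\lesssim D^a+f^\tau D, \tag{9}$$

$$\|d\|\lesssim D+D^af^{-\tau}\lesssim D^{q_2},\qquad x+d\in B, \tag{10}$$

$$v+f(x+d)\lesssim f^\tau D+D^{aq_2}. \tag{11}$$

*Proof.* Take $\varepsilon$ so small that $f\le1$, $D\le1$ and $\mathcal A(x)\subseteq\mathcal A(\bar x)$ on the ball. A point $z\in Z$ nearest to $x$ lies in $B$, so $F^j(z)=0$ for all $j\in J$ by Assumption 4. Thus $f=\|F^j(x)-F^j(z)\|\lesssim D$, and $\varphi_J(x,z-x)\le KD^a$ by Assumption 3. Taking $u=z-x$ in (4) gives (9).

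By (5), $\|d\|\le\varrho_0f^{-\tau}v$. By Assumption 2, $f^{-\tau}\lesssim D^{-\tau/q}$. This gives the estimates in (10), and $x+d\in B$ for small $\varepsilon$ because $q_2>0$. Finally, (6) and Assumption 3 give $f(x+d)\le v+K\|d\|^a$, and (11) follows since $D^a\le D^{aq_2}$. □

Below, $f_k=f(x^k)$, $D_k=D(x^k)$ and $d^k=x^{k+1}-x^k$.

**Theorem 4.2.** *Let Assumptions 1–4 and (8) hold, and let $x^0\in\Omega$ be sufficiently close to $\bar x$. Then every step of the pure method has $\Delta>0$ and passes (3), so the two methods coincide. The sequence either terminates in $Z$ or converges to some $\hat x\in Z$. In the latter case, with $e_k=\|x^k-\hat x\|$,*

$$f_{k+1}\lesssim f_k^{\mu},\qquad D_{k+1}\lesssim D_k^{q_3},\qquad e_{k+1}\lesssim e_k^{q_2q_3}. \tag{12}$$

*Proof.* Put $s=qq_2$. Insert $D\lesssim f^q$ into (10) and (11), and separately insert $f\lesssim D$ into (11). For some constant $C$ this gives

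$$\|d\|\le Cf^s,\qquad v+f(x+d)\le Cf^\mu,\qquad f(x+d)^q\le CD^{q_3}. \tag{13}$$

Since $\mu>1$, we may shrink $\varepsilon$ so that

$$v<f,\qquad f(x+d)\le(1-\sigma)f,\qquad f(x+d)^s\le f^s/2 .$$

The first two inequalities give $0<\Delta\le f$ and (3). The third, together with $\|d\|\le Cf^s$, shows that

$$\Phi(x)=\|x-\bar x\|+2Cf(x)^s$$

does not increase in a step from $\mathbb B(\bar x,\varepsilon)$. Hence all iterates stay in that ball if $\Phi(x^0)\le\varepsilon$, which holds for $x^0$ near $\bar x$.

If the sequence is infinite, then $\sum_{i\ge k}\|d^i\|\le2Cf_k^s\to0$. It therefore converges to some $\hat x\in Z$, and

$$e_k\le2Cf_k^s. \tag{14}$$

The first estimate in (12) is contained in (13). The other two follow from $D_{k+1}\le\omega f_{k+1}^q\lesssim D_k^{q_3}$ and $e_{k+1}\lesssim f_{k+1}^{qq_2}\lesssim D_k^{q_2q_3}\le e_k^{q_2q_3}$. □

The two regions of positive parameters considered in [3] are

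$$\mathcal R_1=\{(\eta,\theta)\mid 1/q-1<\eta-\theta<qa-1/a\},\qquad \mathcal R_2=\{(\eta,\theta)\mid 1<\eta\le qa,\ 1/a<\theta\le q\}.$$

**Corollary 4.3** ([3, Theorems 4.4 and 4.6]). *Under Assumptions 1–4, Theorem 4.2 applies on $\mathcal R_1\cup\mathcal R_2$, and its infinite sequences have the following properties.*

1. *On $\mathcal R_1$, both $D_k$ and $f_k$ have Q-order $q_3>1$, and $e_{k+1}\lesssim e_k^{q_2q_3}$. In particular, $f_k$ has Q-order $qq_3$ if $qq_3>1$.*
2. *On $\mathcal R_2$, $f_k$ has Q-order $\delta=\min\{\eta,a\theta\}>1$, $D_k$ has R-order $\delta$, and $e_{k+1}\lesssim e_k^{qq_2}$.*

*Proof.* On $\mathcal R_1$, (8) holds because $1/q-1\ge1-q$. Moreover $q(1+\tau)>1$, so $\mu\ge q_3>1$.

On $\mathcal R_2$, subtracting the bounds on $\eta$ and $\theta$ gives (8). Also $q+\tau\ge\eta$ and $qq_2=\min\{q,qa-\tau\}\ge\theta$, so $\mu\ge\delta$. The R-order follows from $D_k\le\omega f_k^q$. The last estimate follows from (12) and $q_3\ge q$. □

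### 4.2 Q-superlinear convergence of the iterates

All the rate estimates in the two local theorems of [3] are now proved. Those theorems describe the estimates for $e_k$ as Q-superlinear. However, $qq_2\le1$ always, and $q_2q_3$ can be less than $1$ on $\mathcal R_1$: it equals $0.72$ for $q=\alpha=1$ and $\tau=1.4$. The following supplement shows that the convergence is nevertheless Q-superlinear.

We use Hoffman's bound [9] in this form: if $\Omega$ is polyhedral, $\hat x\in\Omega$, $G$ is a matrix and $P=\{y\in\Omega\mid G(y-\hat x)=0\}$, then there is $H$ with $\operatorname{dist}(x,P)\le H\|G(x-\hat x)\|$ for all $x\in\Omega$.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.2, every infinite sequence of iterates converges with Q-order*

$$\kappa=\min\{1+\tau,\ a(a-\tau)\}>1 .$$

*Moreover, $\kappa\ge q_3\ge q_2q_3\ge qq_2$.*

*Proof.* The inequalities between the exponents follow from (8) and the definitions. Put $b=\min\{1,a-\tau\}$. Then $ab>1$, and distinguishing $\tau\le\alpha$ from $\tau>\alpha$ shows that $\kappa=b\min\{a,1+\tau\}$. Below, $k$ is large and constants may depend on $\hat x$.

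a) *We have $D_k\lesssim f_k+e_k^{aq}$.* Take $j\in\mathcal A(x^k)\subseteq\mathcal A(\bar x)=\mathcal A(\hat x)$ and put $G=G_j(\hat x)$. Letting the base point in Assumption 3 tend to $\hat x$ along the iterates gives

$$\|F^j(y)-G(y-\hat x)\|\le K\|y-\hat x\|^a\qquad\text{for }y\in B\cap\Omega.$$

Let $y$ be a point of $P$ nearest to $x^k$. There are finitely many choices of $j$, so Hoffman's bound gives $\|x^k-y\|\lesssim f_k+e_k^a$. Since $\hat x\in P$, we have $\|y-\hat x\|\le2e_k$. Hence $y\in B$, and $f(y)\le\|F^j(y)\|\lesssim e_k^a$ by Assumption 1. Assumption 2 gives $D(y)\lesssim e_k^{aq}$, and the triangle inequality proves the claim.

b) *We have $e_k\lesssim f_k^b$.* If $e_k^{aq}\le f_k$, then a) and the first bound in (10) give $\|d^k\|\lesssim f_k^b$. Otherwise, a) and the second bound give $\|d^k\|\lesssim e_k^{aqq_2}=o(e_k)$. In both cases $\|d^k\|\le Mf_k^b+e_k/2$ for a constant $M$. From $e_k\le\|d^k\|+e_{k+1}$ we get $e_k\le2Mf_k^b+2e_{k+1}$, and so

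$$e_k\le2M\sum_{i=0}^{N-1}2^if_{k+i}^b+2^Ne_{k+N}\qquad\text{for all }N\ge1.$$

Since $f_{k+1}/f_k\to0$, the sum is at most $2f_k^b$ for large $k$. For the same reason, (14) shows that the last term tends to zero as $N\to\infty$.

c) *Conclusion.* Combine $f_{k+1}\le v+K\|d^k\|^a$ with (9), $D_k\le e_k$ and $\|d^k\|\le e_k+e_{k+1}$. This gives $f_{k+1}\lesssim e_k^{\min\{a,1+\tau\}}+e_{k+1}^a$. By b),

$$e_{k+1}\lesssim e_k^{\kappa}+e_{k+1}^{ab}.$$

Since $ab>1$, the last term can be absorbed into the left-hand side. □

## 5 Conclusions and remarks

Under Assumption 1, global convergence of the trust-region LP-Newton method follows from the convexity inequality (7) and a uniform first-order expansion. Under Assumptions 1–4, the rate estimates on both regions of [3] follow from Proposition 4.1, read once in terms of the residual and once in terms of the distance to the solution set.

These arguments need only that $\Omega$ is closed and convex. Polyhedrality enters the analysis solely through Hoffman's bound in Theorem 4.4. In that theorem the Hölder exponent $q$ restricts the admissible values of $\eta-\theta$, but it does not appear in the order of convergence.

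## References

[1] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, and P. T. Vuong. Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity. *Advances in Computational Mathematics*, 45:2771–2806, 2019.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

[3] L. Becher, D. Fernández, and A. Ramos. A globally trust-region LP-Newton method for nonsmooth functions under the Hölder metric subregularity. Preprint, *Optimization Online*, April 30, 2021. All numbering and comparisons refer to this version.

[4] F. Facchinei, A. Fischer, and M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming*, 146:1–36, 2014.

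[5] A. Fischer, M. Herrich, A. F. Izmailov, W. Scheck, and M. V. Solodov. A globally convergent LP-Newton method for piecewise smooth constrained equations: escaping nonstationary accumulation points. *Computational Optimization and Applications*, 69:325–349, 2018.

[6] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov. A globally convergent LP-Newton method. *SIAM Journal on Optimization*, 26:2012–2033, 2016.

[7] A. Friedlander, J. M. Martínez, and S. A. Santos. A new trust region algorithm for bound constrained minimization. *Applied Mathematics and Optimization*, 30:235–266, 1994.

[8] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms I*. Springer, 1993.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[10] C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

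[11] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg-Marquardt method. In G. Alefeld and X. Chen, editors, *Topics in Numerical Analysis*, Computing Supplementa 15. Springer, 2001.

[12] Y. Yuan. Conditions for convergence of trust region algorithms for nonsmooth optimization. *Mathematical Programming*, 31:220–228, 1985.
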